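# Paying only for the noisy labels: the kernel complexity of logistic regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Nyström methods such as FALKON learn from $n$ examples by comparing each of them with $M$ centres. For the logistic loss, the curvature at an example is a weight that vanishes when its label is certain. We ask how many of the $nM$ comparisons these weights make unnecessary, and we answer up to logarithmic factors. Let $B$ bound the norm of the target, let $\omega$ bound the mean weight, and let $D$ be $B^2$ plus the weighted effective dimension. The minimax number of kernel evaluations for excess risk $\varepsilon$ is then $D(B^2+\omega D)/\varepsilon$. Without a capacity assumption, the usual cost $n\sqrt n$ becomes $nB^2+B(n\omega)^{3/2}$, so the exponent $3/2$ applies only to the number of noisy labels. The upper bound comes from a one-pass algorithm that chooses centres from its own errors and screens examples with a model of $B^2$ terms.

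## 1 Introduction

The cost of a large-scale kernel method is usually dominated by kernel evaluations. For the square loss, FALKON [15] reaches the optimal statistical rate with $\tilde O(n\sqrt n)$ of them, by combining $M\approx\sqrt n$ Nyström centres with a preconditioned iterative solver.

In his master's thesis, Marteau-Ferey [11] extended FALKON to weighted least squares, with a view to Newton steps for the logistic loss. He showed that when points are sampled according to the weights, the *mean* weight replaces the largest one in the number of points required. For the logistic loss, the mean weight at the Bayes predictor is within a factor two of the Bayes classification error. This suggests that problems with clean labels should be much cheaper than noisy ones. However, the weights are unknown, and computing the weight of an example already costs $M$ kernel evaluations.

Later work does not realize this gain. The algorithm of [12], which builds on the risk bounds of [13], completes the programme of the thesis for generalized self-concordant losses. It compares every example with every centre, and its centres are drawn uniformly or from *unweighted* leverage scores. The weighted and unweighted effective dimensions can differ by a factor exponential in $B$. The bounds of [3] for general convex losses also use the unweighted covariance. Online methods that keep an example with probability proportional to the derivative of its loss have sparsity governed by the cumulative loss [17, 10]. They too compare each example with all stored points. On the side of lower bounds, [1] treats worst-case learning on a budget and [5] treats the approximation of the ridge regression solution.

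We therefore ask: **how does the number of kernel evaluations needed for logistic regression depend on the weights?** We prove two results.

- For every distribution, a one-pass algorithm satisfies an oracle inequality in terms of the weighted effective dimension, with no factor exponential in $B$. When the approximation error is at most of the order of the target accuracy, it uses about $D$ centres and $B^2+\omega D$ kernel evaluations per example.
- Its numbers of examples, centres and kernel evaluations are all minimax optimal up to logarithms.

For instance, take $\omega=n^{-1/3}$ and $B$ polylogarithmic. Up to logarithms, the optimal rate then requires $n^{1/3}$ centres, so any method that compares all examples with all centres costs $n^{4/3}$. Ours costs $\tilde O(n)$.

Section 2 fixes the setting, Section 3 describes the algorithm, Section 4 states the results and Section 5 gives examples. The proofs are in the appendices.

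## 2 Background

### 2.1 Logistic regression and its weights

Let $\mathcal H$ be a separable Hilbert space and let $\phi:\mathcal X\to\mathcal H$ satisfy $\|\phi(x)\|\le1$. Write $K(x,x')=\langle\phi(x),\phi(x')\rangle$ and $\theta(x)=\langle\theta,\phi(x)\rangle$. We observe independent copies of $(X,Y)\in\mathcal X\times\{0,1\}$, and set $p(x)=\mathbb P(Y=1\mid X=x)$ and $\sigma(u)=1/(1+e^{-u})$.

The logistic risk of $\theta$ exceeds the Bayes risk by
$$\mathcal R(\theta)=\mathbb E\,\mathrm{kl}\big(p(X),\sigma(\theta(X))\big),$$
where $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli laws. This is the excess risk of [11] when the model is well specified or $\mathcal H$ is dense in $L^1$. The function $\mathcal R$ is convex, with $\nabla\mathcal R(\theta)=\mathbb E[(\sigma(\theta(X))-Y)\phi(X)]$.

The weight is $w=p(1-p)$, the second derivative of the loss at the Bayes predictor. Define
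$$\bar w=\mathbb E\,w(X),\qquad C=\mathbb E[w(X)\,\phi(X)\otimes\phi(X)],$$
$$\mathcal N(\lambda)=\operatorname{Tr}\big(C(C+\lambda)^{-1}\big),\qquad \Gamma(\lambda)=\log\det(I+C/\lambda).$$
Comparing eigenvalue by eigenvalue gives
$$\mathcal N(\lambda)\le\Gamma(\lambda)\le\min\big\{\bar w/\lambda,\ (1+\log(1+1/\lambda))\,\mathcal N(\lambda)\big\}.\tag{2.1}$$

### 2.2 Measuring the cost

As in [1, 5], a learner sees the labels and accesses the inputs only through adaptively chosen values $K(x_i,x_j)$. It may be randomized. It returns $\hat\theta=\sum_i c_i\phi(x_i)$, and the points with $c_i\ne0$ are its *centres*.

The symbols $\lesssim$ and $\gtrsim$ hide universal constants. The notation $\tilde O$ also hides logarithms.

## 3 An algorithm that discovers the weights

Two difficulties must be overcome. First, a region of negligible weight may still need centres, because without them its predictions would not be confident. Second, most examples must be discarded without evaluating the current model on them.

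### 3.1 Choosing centres and screening examples

Let $P_t$ be the orthogonal projector on the span of the current centres, and let $\theta_t$ be the current model. We make a fresh example $(x,y)$ a centre with probability
$$|y-\sigma(\theta_t(x))|\cdot\|(I-P_t)\phi(x)\|^2.\tag{3.1}$$
The first factor is the rule of [17], and the second is that of adaptive sampling and randomly pivoted Cholesky [4, 2]. With their product, the expected decrease in the squared distance from the target to the span is exactly the weighted error that the projection introduces in a gradient step. These errors therefore sum to at most $B^2$ in expectation (Lemma 4).

For screening we use local case-control sampling [6], which keeps an example when a pilot model is surprised by its label. The pilot only needs logits that are accurate to within $1$. A perceptron argument [14] provides such a pilot with at most $B^2$ centres, however many the model has.

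### 3.2 The algorithm

We insert both rules in a streaming variance-reduced gradient method [9, 7]. Let
$$a(p,q)=p(1-q)+q(1-p)$$
be the probability that independent Bernoulli variables with means $p$ and $q$ differ. Let $\Pi_B$ be the projection on the ball of radius $B$, let $\eta=1/200$, and let $\nu$ be a positive integer.

**Algorithm 1.** The procedure $\mathrm{Epoch}(\tilde\theta,T)$ has three phases.

1. *Pilot.* Set $\psi=0$ and draw $\tau$ uniformly in $\{0,\dots,T-1\}$. For each of $\tau$ fresh inputs $x$, if $|\tilde\theta(x)-\psi(x)|>1$, add $\operatorname{sign}(\tilde\theta(x)-\psi(x))\,\phi(x)$ to $\psi$.

2. *Screening.* Draw $n=\nu T$ fresh examples, and keep the $i$-th with probability
$$\pi_i=\min\{1,\ e\,|y_i-\sigma(\psi(x_i))|+1/\nu\}.$$
Set $b_i=(\sigma(\tilde\theta(x_i))-y_i)/\pi_i$ if it is kept and $b_i=0$ otherwise. Let $g=\frac1n\sum_i b_i\phi(x_i)$.

3. *Descent.* Start from $\theta_1=0$ with no centres. For $t=1,\dots,T$:
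   - Draw a fresh $(x,y)$, and let $q=\sigma(\theta_t(x))$ and $\tilde q=\sigma(\tilde\theta(x))$.
   - With probability $a(q,\tilde q)$ set $v_t=\frac{q-\tilde q}{a(q,\tilde q)}\phi(x)$. Otherwise set $v_t=0$.
   - Set $\theta_{t+1}=\Pi_B\big(\theta_t-\eta P_t(v_t+g)\big)$.
   - Add $x$ to the centres with probability (3.1).

   Return $\frac1T\sum_{t=1}^T\theta_t$.

The estimator is $\hat\theta=\hat\theta_L$, where $\hat\theta_0=0$ and $\hat\theta_k=\mathrm{Epoch}(\hat\theta_{k-1},2^k)$.

Suppose that $\tilde\theta$ has $\tilde M$ centres, that $m$ examples are kept, and that $M$ centres are selected. The cost of the epoch is as follows.

| Operation | Kernel evaluations, at most |
|---|---|
| Building the pilot | $T(\tilde M+B^2)$ |
| Screening | $nB^2+m\tilde M$ |
| Evaluating $g$ at the new centres | $mM$ |
| Descent | $T(\tilde M+M+1)$ |

We store a Cholesky factor of the Gram matrix of the centres. For $\theta_t$ and $P_tg$ we store both the coefficients and the values at the centres. Rule (3.1) is implemented with two successive coins, one for each factor. Call a step *long* if $v_t\neq0$ or the first coin succeeds. A long step takes $O(M^2+\tilde M+1)$ arithmetic operations, and any other step takes $O(M+\tilde M+1)$.

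## 4 Theoretical results

We first give guarantees for an arbitrary distribution, and then the minimax cost.

### 4.1 Risk and cost of the algorithm

For $B\ge1$ define
$$\mathcal R_B=\min_{\|\theta\|\le B}\mathcal R(\theta),\qquad D_\lambda=\Gamma(\lambda)+B^2+\frac{\mathcal R_B}{\lambda},\qquad \omega_\lambda=\bar w+\mathcal R_B+\lambda B^2.$$

**Theorem 1.** *Let $T=2^L\ge2$, $\lambda=1/T$, $\nu\ge600\log(2T)$ and $n=\nu T$. For every distribution, the algorithm reads at most $3n$ examples and*
$$\mathbb E\,\mathcal R(\hat\theta)\le2\mathcal R_B+300\Big(\lambda B^2+\frac{\mathcal N(\lambda)}n\Big).$$
*The expected number of centres of $\hat\theta$ is $O(D_\lambda)$. With probability at least $9/10$, the number of kernel evaluations is*
$$O\big(nB^2+L^2(n\omega_\lambda+T)D_\lambda\big).$$
*On the same event, the arithmetic cost is of that order plus $O(L^3T\omega_\lambda D_\lambda^2)$, and the memory is $O(L(n\omega_\lambda+T)+L^2D_\lambda^2)$.*

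The algorithm is given only $B$, $T$ and $\nu$. Its sample size condition is $n\gtrsim\lambda^{-1}\log(1/\lambda)$, whereas [12, 13] require $n\gtrsim\mathcal N(\lambda)/\lambda$ in the well-specified case. The factor $2$ means that we control the distance to the Bayes risk. We do not obtain a sharp oracle inequality for a badly misspecified model.

**Corollary 1 (no capacity assumption).** *Let $\bar w\le\omega\le1$. Suppose that $\varepsilon_n=B\sqrt{\omega/n}+B^2\log(n)/n$ is below a small universal constant and that $\mathcal R_B\le\varepsilon_n$. With $O(n)$ examples, the algorithm achieves $\mathbb E\mathcal R(\hat\theta)\lesssim\varepsilon_n$. With probability at least $9/10$ it makes*
$$\tilde O\big(nB^2+B(n\omega)^{3/2}\big)$$
*kernel evaluations, and its arithmetic cost is of that order plus $\tilde O(B^3(n\omega)^{3/2}+B^6)$.*

The rate $\varepsilon_n$ has the form of the optimistic rates of [16]. The new part of the corollary is the cost.

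### 4.2 The minimax cost

Let $\mathcal P(B,D,\omega,\varepsilon)$ be the class of feature maps and distributions such that
$$p=\sigma(\theta_*(\cdot))\text{ for some }\|\theta_*\|\le B,\qquad \bar w\le\omega,\qquad \mathcal N(\varepsilon/B^2)\le D.$$
Let $Q^*$ be the least $Q$ for which some learner, always making at most $Q$ kernel evaluations, has $\mathbb E\mathcal R(\hat\theta)\le\varepsilon$ on the whole class. The learner may use a sample of any finite size, and any number of centres, free of charge.

Put $\Lambda=\log(B^2/\varepsilon)$. We assume
$$B\ge1,\quad\omega\le1,\quad 8B^2\le D\le\frac{B^2\omega}{4000\,\varepsilon},\quad\text{and either }B\ge2\Lambda\text{ or }\omega=1.\tag{H}$$
By (2.1), the upper limit on $D$ is, up to a constant, the largest possible effective dimension. A lower limit on $B$ is natural for small $\omega$, because every well-specified model has $\bar w\ge e^{-B}/4$.

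**Theorem 2.** *Under* (H),
$$\frac D\varepsilon\Big(\frac{B^2}{\Lambda^2}+\omega D\Big)\ \lesssim\ Q^*\ \lesssim\ \Lambda^5\,\frac D\varepsilon\big(B^2+\omega D\big).$$
*Moreover, any learner with accuracy $\varepsilon$ on this class needs $\Omega(D/\varepsilon)$ examples and, for some member of the class, $\Omega(D)$ centres in expectation.*

The two terms have a simple meaning. About $D/\varepsilon$ examples are needed, and recognizing whether an example is noisy costs about $B^2$ evaluations. A fraction $\omega$ of them are noisy, and making use of one of those costs about $D$.

## 5 Examples

This section gives three analytic illustrations. We have not run numerical experiments.

**Noise confined to a simple region.** Suppose that $p=\sigma(\theta_0(\cdot))$ on a set $U$ and $p\in\{0,1\}$ elsewhere. Suppose also that some $\theta_1\in\mathcal H$ vanishes on $U$ and satisfies $(2p-1)\theta_1\ge1$ outside $U$. Then $\theta_0+(\|\theta_0\|+\log n)\theta_1$ has excess risk at most $1/n$, so we may take $B=O(\log n)$.

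The operator $C$ involves only $U$. If $\mathcal N(\lambda)=O(\lambda^{-\gamma})$ with $0<\gamma\le 1$, Theorem 1 with $T\asymp n^{1/(1+\gamma)}$ gives risk $\tilde O(n^{-1/(1+\gamma)})$ using $\tilde O(n^{\gamma/(1+\gamma)})$ centres. The spectrum of the data outside $U$ plays no role.

**The standard sampling rules can fail.** Let $\varepsilon$ be small, $\ell=2\log(1/\varepsilon)$, $B^2=3\ell^2$ and $\lambda=\varepsilon/B^2$. Take orthonormal vectors $e_0,e_1,e_2$ and $e_i'$ for $i\le\lceil1/\lambda\rceil$. Let $\phi(X)$ equal $e_0$ with probability $1/2$, $e_2$ with probability $4\varepsilon$, and otherwise $(e_1+e_i')/\sqrt2$ with $i$ uniform. Let $\theta_*=\ell(\sqrt2e_1+e_2)$.

An estimator without the centre $e_2$ has excess risk at least $2\varepsilon$. One draw selects $e_2$ with the following probabilities.

| Population sampling rule | Probability |
|---|---|
| Uniform | $4\varepsilon$ |
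| True weights | $O(\varepsilon^3)$ |
| Weighted leverage scores at $\lambda$ | $O(B^2\varepsilon^2)$ |
| Unweighted leverage scores at $\lambda$ | $O(\lambda)$ |

The last line holds because the unweighted effective dimension is of order $1/\lambda$. Every rule thus needs $\Omega(1/\varepsilon)$ draws. Since $\mathcal N(\lambda)\le2$, Algorithm 1 reaches risk $\varepsilon$ with $O(\log^2(1/\varepsilon))$ centres and $\tilde O(1/\varepsilon)$ kernel evaluations.

**The weighted dimension alone does not suffice.** Let $\phi(X)$ be uniform on $k=\lfloor B^2/\Lambda^2\rfloor$ orthonormal vectors, each with logit $\Lambda$. Then $\mathcal N(\varepsilon/B^2)\le1$. For small $\varepsilon$, each vector that is not a centre adds at least $1/(2k)$ to the risk, so $k/2$ centres are necessary. This accounts for the term $B^2$ in $D_\lambda$.

## Conclusion

The weights studied in [11] govern the cost of kernel logistic regression, through their mean and their effective dimension, once a term $B^2$ is added for the regions where they vanish. When labels are clean, the optimal cost is polynomially smaller than the size of the Nyström matrix. We leave open the logarithmic gap in Theorem 2 and the cost of a sharp oracle inequality under misspecification. The lower bound concerns black-box kernels, so particular kernels may allow further savings.

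## Appendix A. Definitions and notation

Until Section D.2 we study one epoch, with $T\ge2$, $\lambda=1/T$, $n=\nu T$ and $\nu\ge600\log(2T)$. We condition on its input $\tilde\theta$, which has norm at most $B$.

The symbol $\mathbb E_X$ averages over a fresh input with everything else fixed. The symbol $\mathbb E_t$ is the expectation given all that precedes step $t$ of the descent. Let $\theta^\circ$ attain $\mathcal R_B$, and set
$$q_t=\sigma(\theta_t(\cdot)),\qquad\tilde q=\sigma(\tilde\theta(\cdot)),\qquad R_t=\mathcal R(\theta_t),\qquad\tilde R=\mathcal R(\tilde\theta),$$
$$r_t=(I-P_t)\theta^\circ,\qquad A_t=\mathbb E_X[a(p,q_t)\,r_t^2],\qquad\xi=g-\nabla\mathcal R(\tilde\theta).$$
Note that $\mathbb E[\,|Y-q(X)|\mid X]=a(p(X),q(X))$ for any $q:\mathcal X\to[0,1]$.

We use the squared Hellinger distance $h(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2$. Recall that $h\le\mathrm{kl}$ and that $\sqrt h$ is a metric.

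We also use Bernstein's inequality (see [8]). If $\bar U$ is the mean of $n$ independent centred variables bounded by $c$ with variances at most $v$, then
$$\mathbb P(|\bar U|>u)\le2\exp\Big(-\frac{nu^2}{2v+2cu/3}\Big).$$

## Appendix B. Analytic results

**Lemma 1.** *Let $p,q\in[0,1]$ and $w=p(1-p)$.*

1. $w\le a(p,q)\le6w+2h(p,q)$.
2. $(p-q)^2\le2a(p,q)\,h(p,q)$.
3. *For $|z|\le1$ and $u,u'\in\mathbb R$,* $\ wz(u'-u)\le\mathrm{kl}(p,\sigma(u))+\mathrm{kl}(p,\sigma(u'))+2wz^2$.

*Proof.* (1) By symmetry take $p\le1/2$. Then $w\le p\le a(p,q)\le p+q$. Moreover $q\le2p+2h$ and $p\le2w$.

(2) Write $p=\sin^2\alpha$ and $q=\sin^2\beta$ with $\alpha,\beta\in[0,\pi/2]$, so that $p-q=\sin(\alpha+\beta)\sin(\alpha-\beta)$. We have
$$\sin^2(\alpha+\beta)=\big(\sqrt{p(1-q)}+\sqrt{q(1-p)}\big)^2\le2a,\qquad\sin^2(\alpha-\beta)\le4\sin^2\tfrac{\alpha-\beta}2=h.$$

(3) The case $w=0$ is trivial, so let $p=\sigma(u_*)$. The number $p'=p+wz$ lies in $[0,1]$, and
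$$0\le\mathrm{kl}(p',\sigma(u'))=\mathrm{kl}(p',p)+\mathrm{kl}(p,\sigma(u'))-wz(u'-u_*).$$
Since $\mathrm{kl}(p',p)\le(p'-p)^2/w=wz^2$, this gives $wz(u'-u_*)\le\mathrm{kl}(p,\sigma(u'))+wz^2$. Add the same inequality for the pair $(-z,u)$. ∎

**Lemma 2 (adding a direction).** *Let $P$ be an orthogonal projector, $C_P=(I-P)C(I-P)$ and $\Phi(P)=\log\det(I+C_P/\lambda)$. If $v$ is a unit vector with $Pv=0$, then*
$$1\le\Phi(P)-\Phi(P+v\otimes v)+\lambda\langle v,(C_P+\lambda)^{-1}v\rangle.$$

*Proof.* The operator $C_{P+v\otimes v}$ has the same nonzero eigenvalues as $C_P^{1/2}(I-v\otimes v)C_P^{1/2}$. By the rank-one determinant formula,
$$e^{\Phi(P+v\otimes v)-\Phi(P)}=1-\langle v,C_P(C_P+\lambda)^{-1}v\rangle=\lambda\langle v,(C_P+\lambda)^{-1}v\rangle.$$
Conclude with $1\le-\log z+z$. ∎

The next lemma compares a linear perturbation with the risk on the whole ball, without localization.

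**Lemma 3.** *For $\xi'\in\mathcal H$, let $\zeta=(C+\lambda)^{-1}\xi'$, $V=\langle\xi',\zeta\rangle$ and $Z=2B\,\mathbb E_X[w|\zeta|\mathbf 1_{|\zeta|>1/8}]$. For all $\theta,\theta'$ of norm at most $B$,*
$$\langle\xi',\theta'-\theta\rangle\le\tfrac18\big(\mathcal R(\theta)+\mathcal R(\theta')\big)+16V+\lambda B^2+Z.$$

*Proof.* With $\Delta=\theta'-\theta$, the left side is $\lambda\langle\zeta,\Delta\rangle+\mathbb E_X[w\zeta\Delta]$. The first term is at most $\lambda\|\zeta\|^2+\lambda B^2$. In the second term, the region $|\zeta|>1/8$ contributes at most $Z$. On the complement, Lemma 1(3) with $z=8\zeta(X)$ gives the bound $\frac18(\mathcal R(\theta)+\mathcal R(\theta'))+16\,\mathbb E_X[w\zeta^2]$. Finally, $V=\mathbb E_X[w\zeta^2]+\lambda\|\zeta\|^2$. ∎

## Appendix C. Probabilistic estimates

### C.1 The centres

**Lemma 4.** *The descent phase satisfies*
$$\sum_{t=1}^T\mathbb EA_t\le B^2,\qquad\mathbb EM\le\Gamma(\lambda)+6\mathcal N(\lambda)+2\sum_{t=1}^T\mathbb ER_t.$$

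*Proof.* Let $\phi^\perp=(I-P_t)\phi(x)$. If $\phi^\perp=0$, then $r_t(x)=0$ and $x$ is not added. Otherwise, adding $x$ decreases $\|r_t\|^2$ by $r_t(x)^2/\|\phi^\perp\|^2$, and given $x$ this happens with probability $a(p,q_t)\|\phi^\perp\|^2$. Hence
$$\mathbb E_t\big[\|r_t\|^2-\|r_{t+1}\|^2\big]=A_t,$$
and the first bound follows by telescoping.

Lemma 2 with $v=\phi^\perp/\|\phi^\perp\|$ shows that the conditional probability of adding a centre at step $t$ is at most
$$\mathbb E_t[\Phi(P_t)-\Phi(P_{t+1})]+\mathbb E_X\big[a(p,q_t)\,\lambda\langle\phi^\perp,(C_{P_t}+\lambda)^{-1}\phi^\perp\rangle\big].$$
The factor multiplying $a(p,q_t)$ is at most $1$, and $\mathbb E_X[w\,\phi^\perp\otimes\phi^\perp]=C_{P_t}$. By Lemma 1(1), the last term is therefore at most
$$6\lambda\operatorname{Tr}\big(C_{P_t}(C_{P_t}+\lambda)^{-1}\big)+2R_t\le6\lambda\mathcal N(\lambda)+2R_t,$$
since compression does not increase eigenvalues. Sum over $t$, using $\Phi(0)=\Gamma(\lambda)$, $\Phi\ge0$ and $\lambda T=1$. ∎

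### C.2 The pilot and the screened gradient

**Lemma 5.** *The pilot has at most $B^2$ centres, and $\beta=\mathbb P_X(|\tilde\theta-\psi|>1)$ satisfies $\mathbb E\beta\le\lambda B^2$.*

*Proof.* Each update decreases $\|\tilde\theta-\psi\|^2$ by at least $2|\tilde\theta(x)-\psi(x)|-1>1$, so there are at most $B^2$ updates. Since $\tau$ is uniform, $T\,\mathbb E\beta$ is the expected number of updates in a run over $T$ inputs. ∎

**Lemma 6.** *There is a decomposition $\xi=\xi'+\xi''$ such that, with $V$ and $Z$ as in Lemma 3,*
$$\mathbb EV\le\frac{8\mathcal N(\lambda)}n,\qquad\mathbb EZ\le\frac{\lambda B^2}2,\qquad T\,\mathbb E\|\xi''\|^2\le\frac{8\tilde R}\nu+\lambda B^2.$$
*Moreover $\mathbb Em\le n\big(e^2(6\bar w+2\tilde R)+\lambda B^2\big)+T$.*

*Proof.* Condition on $\psi$. The vectors $b_i\phi(x_i)$ are i.i.d. with mean $\nabla\mathcal R(\tilde\theta)$.

The function $u\mapsto\log|y-\sigma(u)|$ is $1$-Lipschitz. So if $|\tilde\theta(x_i)-\psi(x_i)|\le1$, then
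$$|y_i-\tilde q(x_i)|\le\pi_i\le e^2|y_i-\tilde q(x_i)|+1/\nu.$$
The right inequality, with Lemmas 1(1) and 5, bounds $\mathbb Em$. The left inequality gives, at such $x_i$,
$$|b_i|\le1,\qquad\mathbb E[b_i^2\mid x_i]\le a(p,\tilde q)\le6w+2h(p,\tilde q).$$
At every other $x_i$ we have $\mathbb E[b_i^2\mid x_i]\le\nu$.

Let $G=\{|\tilde\theta-\psi|\le1\}\cap\{h(p,\tilde q)\le w\}$. Let $\xi'$ and $\xi''$ be the centred averages of $b_i\phi(x_i)\mathbf 1_G(x_i)$ and $b_i\phi(x_i)\mathbf 1_{G^c}(x_i)$. Then
$$\mathbb E[\xi'\otimes\xi']\preceq\frac{8C}n,\qquad\mathbb E\|\xi''\|^2\le\frac{8\tilde R+\nu\beta}n.$$
Averaging over $\psi$ gives the first and third bounds.

For fixed $x$, the value $\zeta(x)$ is the centred average of the variables $b_i\mathbf 1_G(x_i)\langle\phi(x_i),(C+\lambda)^{-1}\phi(x)\rangle$. They are bounded by $T$, and their second moment is at most $8\|C(C+\lambda)^{-2}\|\le2T$. Thus $|\zeta(x)|\le2T$, and Bernstein's inequality gives
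$$\mathbb P(|\zeta(x)|>1/8)\le2e^{-\nu/267}\le\frac1{2T^2}.$$
As $w\le1/4$, we obtain $\mathbb EZ\le B/(2T)\le\lambda B^2/2$. ∎

## Appendix D. Final upper bounds

### D.1 One epoch

**Proposition 1.** *The average $\rho=\frac1T\sum_t\mathbb ER_t$ satisfies*
$$\rho\le\frac{\tilde R}8+\frac{25}{16}\mathcal R_B+200\Big(\lambda B^2+\frac{\mathcal N(\lambda)}n\Big).$$

*Proof.* We have $\mathbb E_t[v_t+g]=\nabla\mathcal R(\theta_t)+\xi$. Lemma 1(2) gives
$$\mathbb E_t\|v_t\|^2\le2\,\mathbb E_Xh(q_t,\tilde q)\le4(R_t+\tilde R),\qquad\|\nabla\mathcal R(\tilde\theta)\|^2\le2\tilde R.$$
The map $\Pi_B$ is a rescaling, so $\theta_t$ lies in the range of $P_t$. It is also nonexpansive and fixes $\theta^\circ$. Therefore
$$\begin{aligned}\mathbb E_t\|\theta_{t+1}-\theta^\circ\|^2\le{}&\|\theta_t-\theta^\circ\|^2-2\eta\langle\nabla\mathcal R(\theta_t)+\xi,\theta_t-P_t\theta^\circ\rangle\\&+\eta^2\big(12R_t+18\tilde R+3\|\xi\|^2\big).\end{aligned}\tag{D.1}$$

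Write $\theta_t-P_t\theta^\circ=(\theta_t-\theta^\circ)+r_t$. The inner product in (D.1) splits into five terms.

- By convexity, $\langle\nabla\mathcal R(\theta_t),\theta_t-\theta^\circ\rangle\ge R_t-\mathcal R_B$.
- By Lemma 1(2), $|q_t-p||r_t|\le h(p,q_t)/8+4a(p,q_t)r_t^2$. Hence $\langle\nabla\mathcal R(\theta_t),r_t\rangle\ge-R_t/8-4A_t$.
- By Lemma 3, $\langle\xi',\theta_t-\theta^\circ\rangle\ge-(R_t+\mathcal R_B)/8-16V-\lambda B^2-Z$.
- By Cauchy–Schwarz and $w\le a(p,q_t)$, $\langle\xi',r_t\rangle\ge-\frac12\big(V+\langle r_t,(C+\lambda)r_t\rangle\big)\ge-\frac12(V+A_t+\lambda B^2)$.
- Finally, $\langle\xi'',\theta_t-P_t\theta^\circ\rangle\ge-2B\|\xi''\|\ge-\lambda B^2-T\|\xi''\|^2$.

These inequalities hold for every realization, so the dependence of $\theta_t$ and $P_t$ on $\xi$ causes no difficulty. Since $\|C\|+\lambda\le1$, we also have $\|\xi\|^2\le2V+2\|\xi''\|^2$.

Sum (D.1) over $t$, take expectations, and divide by $2\eta T$. With $\eta=1/200$ and the first bound of Lemma 4, this gives
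$$0.72\,\rho\le0.045\,\tilde R+\tfrac98\mathcal R_B+107\lambda B^2+17\,\mathbb EV+\mathbb EZ+2T\,\mathbb E\|\xi''\|^2.$$
By Lemma 6 and $\nu\ge800$, the right side is at most $0.065\tilde R+\frac98\mathcal R_B+110\lambda B^2+136\,\mathcal N(\lambda)/n$. Divide by $0.72$. ∎

### D.2 Proof of Theorem 1

From now on $T$, $\lambda$ and $n$ refer to the last epoch. At most $\sum_k(2+\nu)2^k\le3n$ examples are read.

Let $\rho_k$ be the expected average risk of the iterates of epoch $k$, and let $\rho_0=\mathcal R(0)\le\log2$. By convexity, $\mathbb E\mathcal R(\hat\theta_k)\le\rho_k$. Put $S=B^2+\mathcal N(\lambda)/\nu$. Since $\mathcal N$ is nonincreasing, Proposition 1 gives
$$\rho_k\le\rho_{k-1}/8+\tfrac{25}{16}\mathcal R_B+200\,S\,2^{-k}.$$
By induction,
$$\rho_k\le2\mathcal R_B+300\,S\,2^{-k}.\tag{D.2}$$
For $k=L$ this is the risk bound.

By (2.1), $S\le D_\lambda\le T\omega_\lambda$. Inserting (D.2) in Lemmas 4 and 6 shows that every epoch has
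$$\mathbb EM\lesssim D_\lambda,\qquad\mathbb Em\lesssim n\omega_\lambda+T.$$
Step $t$ is long with conditional probability at most $\mathbb E_X[a(q_t,\tilde q)+a(p,q_t)]$. The interpretation of $a$ as a probability of disagreement gives $a(q_t,\tilde q)\le a(p,q_t)+a(p,\tilde q)$. By Lemma 1(1) and (D.2), each epoch thus has $O(T\omega_\lambda)$ long steps in expectation.

By Markov's inequality, with probability at least $9/10$ the totals of these three counts over the $L$ epochs are $O(LD_\lambda)$, $O(L(n\omega_\lambda+T))$ and $O(LT\omega_\lambda)$. The accounting of Section 3.2 gives the stated costs. ∎

### D.3 Proof of Corollary 1

Take $T$ to be a power of two within a factor two of $cB^2/\varepsilon_n$, where $c$ is a small constant, and let $\nu=\lceil n/T\rceil$. Then $\nu\ge600\log(2T)$, $B^2\lesssim T\le n$ and $\omega T^2\lesssim nB^2$.

By (2.1), $\mathcal N(\lambda)/n\le\omega T/n\lesssim\varepsilon_n$, which gives the risk bound. Moreover $\omega_\lambda\lesssim\omega+B^2/T$ and
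$$D_\lambda\le T\omega_\lambda\lesssim\omega T+B^2\lesssim B\sqrt{n\omega}+B^2.$$
It follows that $TD_\lambda\lesssim nB^2$, that $(nB^2/T)D_\lambda\lesssim nB^2$, and that $n\omega D_\lambda\lesssim B(n\omega)^{3/2}+nB^2$. Finally, $T\omega_\lambda D_\lambda^2\lesssim(B\sqrt{n\omega}+B^2)^3$. ∎

### D.4 The upper bound of Theorem 2

Take a power of two $T\in[2400B^2/\varepsilon,\,4800B^2/\varepsilon)$, and let $\nu=\lceil600\log(2T)+4800D/B^2\rceil$. The map $\lambda\mapsto\lambda\mathcal N(\lambda)$ is nondecreasing, so $\mathcal N(1/T)\le4800D$. Theorem 1 then gives $\mathbb E\mathcal R(\hat\theta)\le600B^2/T\le\varepsilon/4$.

We have $L\lesssim\Lambda$, $n\lesssim\Lambda D/\varepsilon$, $D_\lambda\lesssim\Lambda D$ and $\omega_\lambda\le2\omega$. With probability at least $9/10$, a run therefore stays within a budget $O(\Lambda^4D(B^2+\omega D)/\varepsilon)$.

Abort any run that would exceed this budget and restart on fresh data. Return $0$ after $\lceil\log_{10}(2/\varepsilon)\rceil$ aborted runs. The expected risk is at most $\frac{10}9\cdot\frac\varepsilon4+\frac\varepsilon2\log2\le\varepsilon$. ∎

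## Appendix E. The lower bounds of Theorem 2

As in [1, 5], we use orthogonal clusters of unequal masses. Here the noisy clusters are hidden among clean ones. We must also handle the fact that the learner can place arbitrarily many unexamined examples in its output.

### E.1 The construction

Let $d$ be the largest even integer not exceeding $(D-1)/2$, so that $d\ge D/8\ge B^2$. Let $\delta^2=2000\varepsilon/\omega$. By (H), $\delta^2\le B^2/(2D)\le1/16$.

If $\omega<1$, let $k$ be the largest even integer not exceeding $B^2/(2\Lambda^2)$. Then $2\le k\le d$ and $k\ge B^2/(4\Lambda^2)$. If $\omega=1$, let $k=0$.

Take the linear kernel and orthonormal vectors $e_{j,t}$ ($j\le d$, $t\in\{1,2\}$) and $f_l$ ($l\le k$). The input is drawn as follows, with a uniform sign in both cases.

- With probability $\omega$ it is *noisy*: $X=\pm e_{j,t}$, where $j$ is uniform and $t$ independently has law $(\mu_1,\mu_2)=(1/4,3/4)$.
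- Otherwise it is *clean*: $X=\pm f_l$, where $l$ is uniform.

The *colour* of a point is its index $j$ or $l$, so there are $d+k$ colours. For $s$ uniform in $\{\pm1\}^d$, the target is
$$\theta_s=\delta\sum_js_j(e_{j,1}+e_{j,2})+\Lambda\sum_lf_l.$$
These distributions belong to the class, because
$$\|\theta_s\|^2=2d\delta^2+k\Lambda^2\le B^2,\qquad\bar w\le\omega/4+e^{-\Lambda}\le\omega,\qquad\mathcal N(\varepsilon/B^2)\le2d+1\le D.$$

Let $z_i=(2y_i-1)x_i$. By symmetry, the labels are independent of $s$ and $(z_i)_i$. We may therefore treat them as part of the learner's random seed. The learner then queries $\langle z_i,z_{i'}\rangle$ and returns $\hat\theta=\sum_ic_iz_i$. A noisy point of colour $j$ is $z_i=\tau_ie_{j,t_i}$, with $t_i$ and $\tau_i$ independent and $\mathbb P(\tau_i=1)=\sigma(s_j\delta)$.

### E.2 Few noisy points can be identified

For the analysis, we *open* certain points, which means that we disclose $z_i$. Fix an even integer $J$. After a query between two distinct points of the same colour, both are opened. A point is also opened immediately after its $(J/2)$-th query. We use two schemes:

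- **Scheme I**, for $\omega<1$, has $J=k$.
- **Scheme II** has $J=d$, and all clean points are opened at the start.

The *record* consists of the seed, the queries, whether their colours matched, and the opened vectors. It determines every answer, and hence the coefficients $c_i$. Let $O$ be the number of opened noisy points.

**Lemma 7.** *If the learner makes at most $Q$ queries, then $\mathbb EO\le12\omega Q/k$ in Scheme I and $\mathbb EO\le12Q/d$ in Scheme II.*

*Proof.* Let $\varpi=\omega$ in Scheme I and $\varpi=1$ in Scheme II. At the start, the colours of the unopened points are independent. Each colour has probability at most $1/J$, each noisy colour has probability at most $\varpi/J$, and the noisy colours have total probability $\varpi$.

Condition on $s$, on the current record, and on the colours of all points except an unopened point $i$. The only constraint on the colour of $i$ is that it differs from those of the at most $J/2$ points it has been compared with. This excludes mass at most $1/2$, so each colour has at most twice its initial probability.

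A query involving an unopened point therefore finds a noisy match with probability at most $2\varpi/J$, and it opens at most two points in this way. In addition, at most $4Q/J$ points are opened for reaching $J/2$ queries. Each of these is noisy with conditional probability at most $2\varpi$. Altogether, $\mathbb EO\le4\varpi Q/J+8\varpi Q/J$. ∎

### E.3 Many noisy points must be identified

**Lemma 8.** *In either scheme, if $\mathbb EO\le d/(16\delta^2)$, then $\mathbb E\mathcal R(\hat\theta)>\varepsilon$. Both expectations include the draw of $s$.*

*Proof.* Let $\mathcal F$ be generated by the final record and all the colours. Let $O_j$ be the number of opened points of noisy colour $j$, and let $U_j$ be the sum of their signs $\tau_i$.

*Many signs $s_j$ remain uncertain.* Given the colours and the seed, the decision to open a point depends only on previously opened vectors. Given $s$ as well, each newly opened sign of colour $j$ is a fresh variable with mean $s_j\tanh(\delta/2)$. Orthogonality of martingale increments yields
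$$\mathbb E|U_j|\le\sqrt{\mathbb EO_j}+\tfrac\delta2\,\mathbb EO_j.$$
By concavity and the hypothesis, $\frac1d\sum_j\delta\,\mathbb E|U_j|\le\frac14+\frac1{32}\le\frac12$. In expectation, at least $d/2$ indices thus satisfy $\delta|U_j|\le1$.

Since $\sigma(\tau\delta)/\sigma(-\tau\delta)=e^{\tau\delta}$, the posterior log-odds of $s_j$ given $\mathcal F$ equal $\delta U_j$. For those indices, each value of $s_j$ has posterior probability at least $\sigma(-1)\ge1/4$.

*Unopened points cannot compensate.* Given $\mathcal F$ and $s$, the pairs $(t_i,\tau_i)$ of unopened noisy points keep their original law. Hence
$$\mathbb E[\hat\theta(e_{j,t})\mid\mathcal F,s]=u_{j,t}+s_j\mu_t\gamma_j.$$
Here $u_{j,t}$ is the contribution of the opened points, and $\gamma_j$ is $\tanh(\delta/2)$ times the sum of the $c_i$ over unopened points of colour $j$. Both are $\mathcal F$-measurable. By Jensen's inequality,
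$$\mathbb E[\mathcal R(\hat\theta)\mid\mathcal F,s]\ge\frac\omega d\sum_{j,t}\mu_t\,\mathrm{kl}\big(\sigma(s_j\delta),\sigma(u_{j,t}+s_j\mu_t\gamma_j)\big).$$

The identity $3(\mu_1\gamma_j-\delta)-(\mu_2\gamma_j-\delta)=-2\delta$ shows that $|\mu_t\gamma_j-\delta|\ge\delta/2$ for some $t$. For this $t$ and at least one value of $s_j$, the two logits differ by at least $\delta/2$. The divergence is convex in the second logit, and $\sigma'\ge1/7$ on $[-1,1]$, so it is then at least $\frac1{14}(\delta/2)^2=\delta^2/56$.

Combining the two parts and using $\mu_t\ge1/4$,
$$\mathbb E\mathcal R(\hat\theta)\ge\frac\omega d\cdot\frac d2\cdot\frac14\cdot\frac14\cdot\frac{\delta^2}{56}=\frac{2000}{1792}\,\varepsilon>\varepsilon.\qquad∎$$

### E.4 End of the proof

Consider a learner with accuracy $\varepsilon$ on the class. By Lemma 8, in each scheme
$$\mathbb EO>\frac d{16\delta^2}=\frac{\omega d}{32000\,\varepsilon}.$$
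Lemma 7 gives $Q\gtrsim\omega d^2/\varepsilon\gtrsim\omega D^2/\varepsilon$ from Scheme II. When $\omega<1$, Scheme I gives $Q\gtrsim dk/\varepsilon\gtrsim DB^2/(\varepsilon\Lambda^2)$. When $\omega=1$, this second bound follows from the first, because $D\ge B^2$. This proves the lower bound on $Q^*$.

If the sample has size $n$, then $\mathbb EO\le\omega n$, so $n\gtrsim D/\varepsilon$.

Finally, if a noisy colour $j$ has no centre, then $\hat\theta(e_{j,1})=\hat\theta(e_{j,2})=0$. That colour contributes at least $\omega\delta^2/(14d)\ge2\varepsilon/d$ to the risk. At most $d/2$ noisy colours can lack a centre in expectation, so the expected number of centres is at least $d/2\ge D/16$ for some $s$. ∎
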